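# The Hardness of Learning Decision Surfaces with Few Linear Pieces

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the number of linear pieces a decision surface needs cannot be approximated efficiently, even with a fixed number of attributes. In three dimensions, it is NP-hard to distinguish training sets separated by $K$ triangles from those on which every surface with $K^{3/2-\varepsilon}$ convex pieces has constant training error. The smallest separating surface of $n$ points is therefore hard to approximate within $n^{1/3-\varepsilon}$, although logarithmic factors are attainable in the plane. We then show that for every constant $c$ there is a fixed dimension in which $K$ pieces are NP-hard to distinguish from $K^c$. Both results allow surfaces of any topology and pieces with any number of sides.

## Introduction

The complexity of a piecewise linear classifier is naturally measured by its number of pieces. Gai and Zhang (2010) proposed to infer this number from the data. They collect close pairs of oppositely labeled instances, place a boundary point between each pair, and group these points into linear pieces with a Dirichlet process mixture. On their planar examples, they report that the number of pieces could not be reduced. Can any efficient method promise this in general, or at least come close?

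Exact minimization is NP-hard in several forms (Megiddo 1988; Das and Goodrich 1997; Agarwal and Suri 1998), but the known results on approximation are encouraging. Suppose that $K$ pieces suffice. Agarwal and Suri (1998) find $O(K\log K)$ pieces for planar data, and also for terrains, *i.e.*, graphs of functions of two variables. For terrains there is a quasi-polynomial approximation scheme (Bandyapadhyay, Bhowmick, and Varadarajan 2015). Convex surfaces in three dimensions admit a logarithmic factor (Mitchell and Suri 1995), and even a constant one (Brönnimann and Goodrich 1995). For general surfaces in a fixed dimension $d\ge3$, we know of no earlier result that excludes a constant factor.

We prove that the general problem is much harder. First, in $\mathbb R^3$ no efficient method can guarantee $K^{3/2-\varepsilon}$ pieces, even if it may misclassify a small constant fraction of the data (Theorem 1). Second, no bound $K^c$ can be guaranteed in all fixed dimensions, even if the degree of the running time depends on the dimension (Theorem 2). Both statements assume only P $\ne$ NP.

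The two proofs share one idea. We encode a constraint problem by close pairs of oppositely labeled instances, and repeat it at every point of a large grid. A small surface must serve many copies with each piece, so its pieces are long. Since pieces cannot cross, their directions at a typical copy solve the constraint problem.

The next section defines the model. We then treat three dimensions and higher dimensions in turn. Three longer proofs are given in the appendix.

## Surfaces and boundary pairs

A training set consists of $n$ points of $\mathbb Q^d$ with labels in $\{+,-\}$. A *surface with $K$ pieces* is a family of $K$ closed convex sets of dimension $d-1$ with pairwise disjoint relative interiors. A classifier with this surface is constant on each connected component of the complement. Instances lying on the surface count as errors. The surface *separates* the data if such a classifier has zero training error. Every triangulated polyhedral surface fits this definition.

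Our training sets consist of *boundary pairs*, each formed by a positive instance and a nearby negative one. The segment joining them is called a *probe*. If the surface misses a probe, then one of its ends is misclassified.

Translating a classifier by a sufficiently small vector creates no new training errors. For almost every such vector, no probe meets the relative boundary of a piece, and no probe meets a piece parallel to it. This gives:

**Property 1** *In proving a lower bound, we may assume that a probe can meet a piece only transversally and in its relative interior.*

We will use this as follows. A convex combination of points where a piece meets probes lies in the relative interior of that piece. If two pieces share such a point, they are the same piece.

## Three dimensions

### Construction

We start from the following form of the PCP theorem (Feige 1998). Consider formulas with three literals per clause and five occurrences per variable. For some $\eta_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\eta_0$ fraction of the clauses.

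Given such a formula with $N$ clauses, we rewrite it with variables of three *kinds*, $X$, $Y$ and $Z$. The three literal occurrences in clause $i$ become variables $X_i,Y_i,Z_i$, and the clause becomes $X_i\vee Y_i\vee Z_i$. For every two occurrences $o,o'$ of complementary literals, we add a variable $q$ with a new index, whose kind differs from those of $o$ and $o'$. We also add the clauses $\neg o\vee q$ and $\neg q\vee\neg o'$. The new formula has $M\le9N$ clauses and indices at most $5N$. It is satisfiable if the old one is.

Conversely, take an assignment of the new formula, and make an old variable true exactly when one of its positive occurrences is true. If an old clause fails, then either its three occurrences are false, or one of them is a true negated occurrence with a true complement. Either case gives a violated new clause, and different old clauses give different new ones. Thus in the unsatisfiable case every assignment violates at least $\eta_0M/9$ new clauses.

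Put $P=10N+1$, and give each variable a line in the horizontal plane:
$$X_i:\ y=i/P,\qquad Y_i:\ x=2i/P,\qquad Z_i:\ x-y=i/P. \tag{1}$$
Their directions are $(1,0)$, $(0,1)$ and $(1,1)$. Number the new clauses $j=0,\dots,M-1$. The lines of the variables in clause $j$ meet at one point $p_j\in P^{-1}\mathbb Z^2\cap[-1,1]^2$. Define $b_j=(p_j,\ j/(PM))\in\mathbb R^3$.

The *direction of a literal* is the direction of its variable, followed by a third coordinate $1$ if the literal is positive and $0$ if it is negated. The *frame* of a clause consists of the directions of its literals, together with $e_3=(0,0,1)$ if there are only two. Every frame is a basis of $\mathbb Z^3$. In particular, the frame $(1,0,1),(0,1,1),(1,1,1)$ has determinant $-1$.

Fix $0<\varepsilon<1/3$, and let $T=(12PM)^{\lceil2/\varepsilon\rceil}$ and $\tau=T^{-10}$. We may assume that $N$ is large. A *copy* is a point $g\in\{1,\dots,T\}^3$. Let $(\alpha,\beta,\gamma)$ be its coordinates in the frame of clause $j$. These are integers of absolute value at most $3T$. Define
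$$\phi_j(g)=\tau\,\alpha\beta+\tau^2\beta\gamma+\tau^3\alpha\gamma+\tau^4\alpha\beta\gamma, \tag{2}$$
so that $|\phi_j(g)|\le T^{-7}$. For every $j$ and $g$ we take the boundary pair
$$s^+_{j,g}=b_j+g+\phi_j(g)e_3,\qquad s^-_{j,g}=s^+_{j,g}+\tau^5e_3. \tag{3}$$
This gives $n=2MT^3$ instances, constructed in polynomial time. The perturbation (2) is affine along each frame direction, and its purpose is to bend the grid in the other directions.

### Zero training error with few pieces

Suppose the formula is satisfiable. For each clause $j$, choose a true literal, with direction $u_j$. The copies lie on at most $3T^2$ lines in this direction. Along each of them, the points $s^+_{j,g}$ span a segment within distance $T^{-7}$ of the *ideal line* $b_j+g+\mathbb Ru_j$.

We claim that the ideal lines are pairwise disjoint. Those of one clause are distinct and parallel. An ideal line of clause $j$ has height in $j/(PM)+P^{-1}\mathbb Z$ above every point of $P^{-1}\mathbb Z^2$ on its horizontal projection. So lines of different clauses have different heights at such points. There are three cases.

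- If the chosen variables have different kinds, the projections meet in a single point, which is in $P^{-1}\mathbb Z^2$.
- If they are different variables of one kind, the projections are disjoint, because the offsets in (1) are distinct modulo 1.
- If they are the same variable, the two true literals are equal. The lines are then parallel, and they are distinct by the comparison of heights.

This proves the claim. The ideal lines pass through points of $(PM)^{-1}\mathbb Z^3$ and have directions in $\{0,1\}^3$, so their mutual distances are at least $1/(3PM)$. Enclose each segment in the interior of a tetrahedron lying within distance $\tau^5/4$ of it. These tetrahedra are disjoint and contain no negative instance. We obtain:

**Property 2** *If the formula is satisfiable, the data are separated by disjoint tetrahedra with at most $K=12MT^2$ faces in total.*

### The bound of training error

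Now take an arbitrary surface. By Property 1, a piece that meets a probe is not vertical. For a piece $\sigma$ and a clause $j$, let $G(\sigma,j)$ be the set of copies $g$ for which $\sigma$ meets the probe $(j,g)$.

Consider a literal of clause $j$ with direction $u$. We say that $\sigma$ *selects* this literal at $g$ if $G(\sigma,j)$ contains $g+ru$ and $g-r'u$ for some $r,r'\ge5$.

**Property 3** *At all but $T^{o(1)}$ copies in $G(\sigma,j)$, the piece $\sigma$ selects a literal of clause $j$. The bound is uniform in $\sigma$ and $j$.*

The proof is in the appendix.

Opposite literals cannot be selected at the same copy $g$. Suppose they are, by pieces $\sigma,\sigma'$ for clauses $j,j'$. The two ideal lines lie in one vertical plane, over the line of the common variable translated by $(g_1,g_2)$. Measure horizontal position in multiples of the direction of that variable. The ideal lines have slopes $0$ and $1$. The points $b_j+g$ and $b_{j'}+g$ differ by at most $2$ horizontally and by less than $1$ in height. Hence the ideal lines cross within $3$ horizontal units of both points.

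In this same plane, each piece contains a segment that extends at least $5$ units to either side of its point and stays within height $2T^{-7}$ of its ideal line. The two segments exchange their vertical order, so they cross. By Property 1, $\sigma=\sigma'$. But a nonvertical piece meets a vertical plane in a subset of a line, which is a contradiction.

The literals selected at a copy therefore extend to an assignment. In the unsatisfiable case, every copy has at least $\eta_0M/9$ clauses with no selected literal. Suppose the surface has at most $T^{3-\varepsilon}$ pieces. By Property 3, the number of probes it misses is at least
$$\eta_0MT^3/9-MT^{3-\varepsilon+o(1)}\ \ge\ \eta_0n/20. \tag{4}$$
Our choice of $T$ gives $K\le T^{2+\varepsilon/2}$ and $n\le T^{3+\varepsilon/2}$. So both $K^{3/2-\varepsilon}$ and $Kn^{1/3-\varepsilon}$ are at most $T^{3-\varepsilon}$. With $\eta=\eta_0/20$, we have proved:

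**Theorem 1** *There is an absolute constant $\eta>0$ with the following property. For every $\varepsilon>0$, given $n$ labeled points in $\mathbb R^3$ and an integer $K$, it is NP-hard to distinguish between these cases:*

1. *The data are separated by disjoint tetrahedra with at most $K$ faces in total.*
2. *Every classifier whose surface has at most $\max(K^{3/2-\varepsilon},\,Kn^{1/3-\varepsilon})$ pieces has training error at least $\eta$.*

This also limits learning from random examples. Suppose a polynomial-time learner, for every target with $K$ triangles and every distribution, reaches error below $\eta$ with probability $2/3$ and outputs a surface of at most $K^{3/2-\varepsilon}$ rational convex polygons. Run it on the uniform distribution over our instances. In fixed dimension, the validity of its surface and the best training error attainable with it can be computed in polynomial time. So such a learner would imply NP $=$ RP.

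## Higher dimensions

### The reading problem

The gap in Theorem 1 compares $T^2$ long objects with $T^3$ short ones. For a larger gap, we use boxes that are thin in a few coordinates and long in all the others. The choice of thin coordinates is described by the following problem.

The coordinates $t=1,\dots,d$ have positive integer weights $w_t$, and $w(S)=\sum_{t\in S}w_t$. An instance is a set $V\subseteq\{0,\dots,\nu\}^d$ of *sites*, each with a *probe coordinate* $t(v)$. A *reading* assigns to each site a coordinate set $S(v)$ containing $t(v)$. Its *cost* is $\max_vw(S(v))$.

Two sites $v,v'$ are *told apart* if they differ on $S(v)\cap S(v')$. They *collide* if they are not told apart, $t(v)\notin S(v')$ and $t(v')\notin S(v)$.

**Property 4** *For every integer $C\ge1$ there are a dimension $d$, weights $w_t$ and an integer $W\ge1$ for which it is NP-hard to distinguish between these cases:*

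1. *Some reading of cost at most $W$ tells all sites apart.*
2. *Every reading of cost at most $CW$ has a collision.*

The proof is in the appendix.

### A grid with few exposed points

We also need a grid on which oblique or curved edges give a piece no advantage. For a finite set $G\subset\mathbb R^d$ and $g\in G$, let $S(G,g)$ be the union of the supports of the linear functionals that attain their maximum over $G$ at $g$.

Let $T=2^h$, $H=h\max_tw_t$ and $\Gamma=dH$. Define
$$A_t=\Big\{\sum_{i=0}^{w_th-1}\xi_i\,\Gamma^{3iH^t}:\ \xi_i\in\{0,1\}\Big\},\qquad A=A_1\times\dots\times A_d. \tag{5}$$
Then $|A_t|=T^{w_t}$, and all coordinates are integers between $0$ and $U=\Gamma^{3H^{d+1}}$.

**Property 5** *Fix $d$ and the weights. For every $G\subseteq A$ and $J\ge0$, at most $(\log T)^{O(1)}T^{-J}|A|$ points $g\in G$ have $w(S(G,g))>J$.*

This is also proved in the appendix.

Near $g$, the convex hull of $G$ extends in all the coordinates outside $S(G,g)$. Indeed, by Cramer's rule it is defined by integer inequalities whose normals have entries of absolute value at most $d!\,U^d$. Those tight at $g$ are supported in $S(G,g)$, and the others have slack at least $1$. With $\lambda=1/(d\cdot d!\,U^d)$, we get
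$$g+z\in\operatorname{conv}G\quad\text{if } z \text{ vanishes on } S(G,g) \text{ and } \|z\|_\infty\le\lambda. \tag{6}$$

### From readings to surfaces

Fix an integer $c\ge1$ and apply Property 4 with $C=2c+2$. Let $T$ be the least power of two exceeding $2d|V|$ and a sufficiently large constant. Put $\delta=\lambda/(2\nu+4)$. For every site $v$ and every $g\in A$, take the boundary pair
$$s^+_{v,g}=g+\delta v,\qquad s^-_{v,g}=g+\delta v+\tfrac12\delta e_{t(v)}. \tag{7}$$
This takes polynomial time, since $d$ and the weights are constants. Let $K=2d|V|T^W\le T^{2W}$.

Suppose a reading of cost at most $W$ tells all sites apart. For every $v$ and every choice of $(g_t)_{t\in S(v)}$, form a box. Its side in a coordinate $t\in S(v)$ has center $g_t+\delta v_t$ and half-width $\delta/4$. Its other sides are $[-1,U+1]$.

These boxes contain all positive instances. Boxes of one site are disjoint, and they avoid its negative instances because $t(v)\in S(v)$. For two different sites, a coordinate that tells them apart separates the boxes of each from the boxes and the negative instances of the other. So at most $K$ facets separate the data.

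Conversely, suppose a surface with at most $K^c$ pieces separates the data. Let $G(\sigma,v)$ be the set of $g\in A$ for which the piece $\sigma$ meets the probe $(v,g)$. Call $g$ *bad* if, for some $\sigma$ and $v$, we have $g\in G(\sigma,v)$ and $w(S(G(\sigma,v),g))>CW$. By Property 5, the fraction of bad points is at most
$$K^c\,|V|\,(\log T)^{O(1)}T^{-CW}\le(\log T)^{O(1)}T^{1-2W}<1. \tag{8}$$

Fix a point $g$ that is not bad. For each $v$, choose a piece $\sigma_v$ meeting the probe $(v,g)$, and put $S(v)=S(G(\sigma_v,v),g)$. By (6) and convexity, the relative interior of $\sigma_v$ meets every translate of this probe by a vector $z$ that vanishes on $S(v)$ and has $\|z\|_\infty\le\lambda$. In particular $t(v)\in S(v)$, since otherwise $\sigma_v$ would meet the line of the probe twice. So $S$ is a reading of cost at most $CW$.

Suppose that $v$ and $v'$ collide, and write $t=t(v)$ and $t'=t(v')$. Then $t\ne t'$. Choose $y\in\{0,\dots,\nu\}^d$ that agrees with $v$ on $S(v)$ and with $v'$ on $S(v')$. Consider the plane of points
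$$g+\delta(y+s\,e_t+s'e_{t'}),\qquad(s,s')\in\mathbb R^2. \tag{9}$$
Translate the probe $(v,g)$ by the two vectors $\delta(y-v\pm e_{t'})$. This shows that the relative interior of $\sigma_v$ contains a segment in this plane from $s'=-1$ to $s'=1$, within the strip $0\le s\le\frac12$. In the same way, that of $\sigma_{v'}$ contains a segment from $s=-1$ to $s=1$, within $0\le s'\le\frac12$.

The two segments cross, so $\sigma_v=\sigma_{v'}$. The hyperplane of this piece then contains the plane (9), which contradicts its transversality to $e_t$. Thus the reading has no collision, and Property 4 gives:

**Theorem 2** *For every constant $c$ there is a fixed dimension $d$ with the following property. Given labeled points in $\mathbb R^d$ and an integer $K$, it is NP-hard to distinguish between these cases:*

1. *The data are separated by disjoint axis-parallel boxes with at most $K$ facets in total.*
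2. *Every separating surface has more than $K^c$ pieces.*

### Differences from earlier results

Strong hardness results are known for learning intersections of halfspaces (Alekhnovich et al. 2008; Tiegel 2024), but there the dimension grows with the input.

In fixed dimension, counting hyperplanes is much easier than counting pieces. If $K$ pieces separate the data, their hyperplanes cut every segment between opposite labels. Greedy set cover then finds $O(K\log n)$ hyperplanes that do the same, and the facets of their arrangement form a separating surface with $O((K\log n)^d)$ pieces. So the dimension in Theorem 2 must grow with $c$. The hardness comes from assembling the pieces without crossings.

Some of our geometric ingredients have been used for other purposes. Interleaved families of rods give a lower bound with exponent $3/2$ for binary space partitions (Paterson and Yao 1992). Lines near a saddle force large convex decompositions (Chazelle 1984). Product sets with only polylogarithmically many points in convex position were studied by De Carufel et al. (2019), and Property 5 is a variant of that phenomenon.

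## Conclusion

Unless P $=$ NP, the near-minimal surfaces that can be computed for planar data have no counterpart from three dimensions on. A polynomial loss is unavoidable in $\mathbb R^3$, and its degree is unbounded over fixed dimensions. These are worst-case results about the size of the surface, and they do not exclude accurate prediction by other kinds of model. We have not determined whether $3/2$ is the best exponent in $\mathbb R^3$, and the dimension we obtain in Theorem 2 grows very quickly with $c$.

## Appendix

**Proof of Property 3.** Write $G=G(\sigma,j)$. For $g\in G$, the piece meets the probe at height
$$j/(PM)+g_3+\phi_j(g)+\theta_g\tau^5,\qquad0\le\theta_g\le1.$$
On $G$, this height is an affine function of $(g_1,g_2)$.

Choose a maximal set $G_0\subseteq G$ whose horizontal projections are affinely independent. For any other $g\in G$, the projections of $G_0\cup\{g\}$ have an integer affine dependence with coefficients $O(T^2)$ and a nonzero coefficient on $g$. Applying it to the heights gives
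$$D_0+\tau D_1+\tau^2D_2+\tau^3D_3+\tau^4D_4=O(T^2\tau^5).$$
Here the integers $D_i=O(T^5)$ are the results of applying the dependence to $g_3$ and to the four monomials in (2). Since $\tau=T^{-10}$, they vanish one after another. Hence every multilinear polynomial in $\alpha,\beta,\gamma$ agrees on $G$ with an affine function of $(g_1,g_2)$.

Suppose four points of $G$ differ pairwise in all three frame coordinates. For each of them, some product $(\alpha-\alpha')(\beta-\beta')(\gamma-\gamma')$ vanishes at the other three points and not at that point. This gives four linearly independent functions in a space of dimension at most three, which is impossible. So a maximal set of such points has at most three members. Every point of $G$ shares a frame coordinate with one of them. Thus $G$ is covered by nine planes, each with one constant frame coordinate.

Consider one such plane, say with $\gamma$ constant. On its points in $G$, the product $\alpha\beta$ is an affine function of $(\alpha,\beta)$. Interpolation through at most three of these points gives integers $a_0\neq0,a_1,a_2,a_3$ of size $T^{O(1)}$ with $a_0\alpha\beta=a_1\alpha+a_2\beta+a_3$. Equivalently,
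$$(a_0\alpha-a_2)(a_0\beta-a_1)=a_0a_3+a_1a_2.$$
If the right side is nonzero, there are $T^{o(1)}$ solutions, since an integer $m\ge1$ has $m^{o(1)}$ divisors. If it is zero, the solutions lie on two lines in frame directions.

So $G$ is covered by 18 lines in frame directions and $T^{o(1)}$ further points. A vertical line contains at most one point of $G$. On any other of these lines, the corresponding literal is selected at every point of $G$ except possibly the first five and the last five. Q.E.D.

**Proof of Property 4.** We use two published results.

*Label cover* (Arora et al. 1998; Raz 1998). For every $\zeta>0$ there is $Q$ for which the following is NP-hard. We are given a bipartite graph with edge set $E$ and a relation $R_e\subseteq[Q]^2$ for each edge. We must distinguish whether some labeling of the vertices satisfies all edges, or every labeling satisfies at most a $\zeta$ fraction. In the second case, lists of at most $\ell$ labels per vertex contain a satisfying pair for at most a $\zeta\ell^2$ fraction of the edges. This follows by choosing at random from the lists.

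*Unambiguous DNFs* (Göös 2015). For every $\rho$ there is a DNF, of some width $r\ge1$, such that any two terms contain complementary literals and some rejected input needs at least $\rho r$ variables to certify its rejection. After negating variables, this input is all zeros. Then every term has a positive variable, and any set that contains a positive variable of every term has size at least $\rho r$.

We use rational weights, which can be scaled to integers at the end. Set
$$k=2C+3,\quad W=k+1,\quad B=CW,\quad Z=(B+1)^B,\quad b=\tbinom k2+2.$$
Note that $B<\binom k2$.

*Blocks.* A block is made from one such DNF. It has a coordinate for each variable and an *address* coordinate for each term, all of weight $1/(b(r+1))$. A block is *empty* if all its entries are zero. To *fill* it with a term $a$ and a positive integer *name*, put $1$ on the positive variables of $a$, the name on the address of $a$, and $0$ elsewhere. The nonzero coordinates form the *support* of $a$.

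The *standard reading* of this filling consists of all variables of $a$ and its address. It has weight at most $1/b$. Standard readings tell apart any two different fillings.

Suppose a set meets every support. Replacing each address by a positive variable of its term shows that the set has at least $\rho r$ elements. So its weight is at least $\rho/(2b)$. We can therefore choose blocks $\beta=1,\dots,b$ in order, with $m_\beta$ terms each, so that a set meeting every support of block $\beta$ has weight greater than
$$m_1\cdots m_{\beta-1}\,(1+k^2Z)\,B. \tag{10}$$
Call one block *left* and one *right*, and assign the others to the pairs $i<j$ in $[k]$.

The blocks depend only on $C$. Now choose
$$\zeta<1/(k^4Z^2m_1\cdots m_b), \tag{11}$$
and take a label cover instance with this $\zeta$.

*Questions.* A *question* $\omega$ consists of an edge $e_{ij}\in E$ for each $i<j$. There are $k$ players. Player $i$ sees the first endpoint of $e_{ij}$, and player $j$ sees the second. (A related system of $k$ provers is used by Feige (1998).) The *view* $p_{ij}(\omega)=p_{ji}(\omega)$ consists of the pair $\{i,j\}$, the edge $e_{ij}$, and everything these two players see.

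For each player $i$ and each answer $y\in[Q]^{k-1}$, add a *label coordinate* $(i,y)$ of weight $1$. The total number of coordinates depends only on $C$. A set $L$ of label coordinates is *good* for the view $p_{ij}$ if it contains answers of $i$ and $j$ that together satisfy $e_{ij}$.

*Sites.* There are two families, both of polynomial size.

- A *left site* is given by a question $\omega$ and a term for every block except the right one. Block $ij$ is filled with a name encoding $p_{ij}(\omega)$, and the left block with the name $1$. The right block is empty, and all label coordinates are $0$. The probe coordinate is the address used in the left block.
- A *right site* is given by a view $p$ of some pair $ij$, a set $L$ that is not good for $p$, and terms for block $ij$ and the right block. Block $ij$ is filled with the name of $p$. The right block is filled with a name encoding $p$, $L$ and the term of block $ij$. The other blocks are empty. The label coordinates are $0$ on $L$ and $1$ outside $L$. The probe coordinate is the address used in the right block.

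*The satisfiable case.* Every site uses the standard readings of its filled blocks. In addition, a left site reads the $k$ answers given by a satisfying labeling, and a right site reads the answers of its two players. The cost is at most $W$.

Two sites of the same family are told apart by their blocks. A left site and a right site for the pair $ij$ are told apart in block $ij$, unless $p=p_{ij}(\omega)$. In that case both read the answers of $i$ and $j$. Since $L$ is not good, one of these answers lies outside $L$, and it tells the sites apart.

*The unsatisfiable case.* Suppose a reading of cost at most $B$ has no collision. Every site reads at most $B$ label coordinates. Write $a=(a_1,\dots,a_b)$ for a choice of one term per block. We denote sites by $(\omega,a)$ and $(p,L,a)$, ignoring the terms of empty blocks. There are three steps.

First, we attach a short list to each view. For given $p$ and $a$, grow a tree of sets from the root $\emptyset$. If a node $L$ is not good and $|L|<B$, its children are the sets $L\cup\{q\}$, where $q\notin L$ is a label coordinate read by $(p,L,a)$. The tree has at most $Z$ nodes. Their union $\Lambda(p,a)$ has at most $Z$ elements.

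Second, we choose terms that make the blocks useless. Fix $\omega$. The *relevant* sites for $a$ are $(\omega,a)$ and all sites $(p_{ij}(\omega),L,a)$ for which $L$ is a node of the corresponding tree and is not good. There are at most $1+k^2Z$ of them. Let $F_\beta(a)$ be the union of the sets read by those relevant sites whose block $\beta$ is empty. This set does not depend on $a_\beta$, because the sites and the tree of a pair $ij$ depend only on the terms of block $ij$ and of the right block, and the left site does not depend on the term of the right block.

Choose $a_b,a_{b-1},\dots,a_1$ in this order. At stage $\beta$, the union of $F_\beta(a)$ over all values of $a_1,\dots,a_{\beta-1}$ has weight at most (10). So we can choose a term $a_\beta$ whose support avoids it. For the resulting $a$, no relevant site reads the support of $a_\beta$ in a block $\beta$ that it leaves empty. We say that such an $a$ *suits* $\omega$. By averaging, one fixed $a$ suits at least a fraction $1/(m_1\cdots m_b)$ of all questions.

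Third, we decode. Let this $a$ suit $\omega$, and compare the left site $(\omega,a)$ with a relevant right site $(p_{ij}(\omega),L,a)$. They agree on block $ij$. In every other block, one of them is empty and reads nothing in the support of the other. In particular, neither reads the other's probe coordinate. Since they do not collide, they both read some label coordinate outside $L$.

We can thus descend each tree, adding only coordinates read by the left site. That site reads at most $B$ label coordinates, so we reach a good node. Consequently, for every $i<j$ it reads an answer $q_{ij}$ of player $i$ and an answer $q_{ji}$ of player $j$, which satisfy $e_{ij}$ and both belong to $\Lambda(p_{ij}(\omega),a)$.

Call an ordered pair $(i,j)$ *isolated* if $q_{ij}\ne q_{il}$ for all $l\ne i,j$. Different isolated pairs use different label coordinates, so there are at most $B<\binom k2$ of them. Hence for some $i<j$, neither $(i,j)$ nor $(j,i)$ is isolated. The edge $e_{ij}$ is then satisfied by answers of $i$ and $j$ taken from
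$$\bigcup_{l\ne i,j}\Lambda(p_{il}(\omega),a)\qquad\text{and}\qquad\bigcup_{l\ne i,j}\Lambda(p_{jl}(\omega),a), \tag{12}$$
respectively.

Now fix $i$, $j$ and all edges of $\omega$ except $e_{ij}$. The first set in (12) depends only on the first endpoint of $e_{ij}$, and the second set only on the second endpoint. They give lists of at most $kZ$ labels per vertex. These satisfy $e_{ij}$ for at most a $\zeta k^2Z^2$ fraction of its values. Summing over pairs, $a$ suits at most a $\zeta k^4Z^2$ fraction of the questions. By (11), this contradicts the second step. Q.E.D.

**Proof of Property 5.** The functionals maximized at $g$ form a convex cone, so one of them has support exactly $S(G,g)$. Fix a set $S$. We show that the points with $S(G,g)=S$ have only $(\log T)^{O(1)}$ different projections to the coordinates in $S$. This suffices, because each projection has $T^{-w(S)}|A|$ preimages in $A$ and there are $2^d$ sets $S$.

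Let $f$ be a functional with support $S$. For $t\in S$, give the digit $(t,i)$ in (5) the *size* $|f_t|\Gamma^{3iH^t}$. The *type* of $f$ records the signs of its coefficients and, for each ordered pair of digits, whether the ratio of their sizes exceeds $\Gamma$. For two axes $t,t'$, these comparisons are at most $2H^2$ threshold conditions on $|f_t/f_{t'}|$. So there are at most $2^d(2H^2+1)^{d^2}$ types.

Two different digits are *tied* if the ratio of their sizes is in $[1/\Gamma,\Gamma]$. Digits on the same axis are never tied. Two axes $t<t'$ have at most one tied pair. Indeed, two such pairs $(i,i')$ and $(j,j')$ would give
$$\big|3(i-j)H^t-3(i'-j')H^{t'}\big|\le2.$$
The left side is then zero, and $|i-j|<H$ forces $i=j$ and $i'=j'$. Thus at most $d^2$ digits take part in ties.

Suppose $g,g'\in G$ maximize functionals $f,f'$ of the same type and agree on all tied digits. Assume that their projections differ, and take the differing digit of largest size under $f$. It is not tied. Under both $f$ and $f'$, its size therefore exceeds $\Gamma$ times that of every other differing digit. There are at most $dH=\Gamma$ digits, so $f(g-g')$ and $f'(g-g')$ have the same nonzero sign. But maximality gives $f(g-g')\ge0\ge f'(g-g')$, a contradiction. Each type thus accounts for at most $2^{d^2}$ projections. Q.E.D.
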